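\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\tp}{\intercal}
\newcommand{\TD}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{o_{\mathsf{P}}(1)}

\title{The Price of Subquadratic Memory\\ in Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-difference (TD) learning with $d$ basis functions stores $O(d)$ numbers, and is slow when its mean flow is ill conditioned. Least-squares methods can avoid the slowdown, but store $d^2$ numbers. Relative TD learning is one of many attempts to get the speed without the storage. This paper proves that no such attempt can succeed in general. The lower bounds are information-theoretic, and apply to every algorithm with $o(d^2)$ bits of memory as $d\to\infty$.

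Given $n$ independent transitions from a linear Gaussian model with an orthonormal basis and discount factor $\gamma$, the smallest relative error achievable by such algorithms is exactly $\gamma^2\exp(-(1-\gamma^2)n/d)$ in the limit of small noise. It is attained by ordinary TD(0). On the same models least squares needs only $O(d)$ samples, uniformly in $\gamma$. For a basis with condition number $\kappa$, subquadratic memory requires $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ samples, even along one trajectory of a chain that mixes in a single step. This proves the condition-number conjecture of Sharan, Sidford and Valiant for Gaussian regression, for each fixed $\kappa$ and arbitrarily small positive noise.

\head{Keywords: reinforcement learning; temporal-difference learning; memory--sample tradeoffs.}
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\{Z_k:k\ge0\}$ be the state-action process of a Markov Decision Process under a fixed stationary policy, with steady-state distribution $\varpi$. For a cost function $c$ and a discount factor $\gamma$, the goal is to estimate
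\begin{equation}
Q(z)=\sum_{k=0}^\infty\gamma^k\,\E[c(Z_k)\mid Z_0=z]
\label{e:Q}
\end{equation}
within a linear class $Q^\theta=\theta^\tp\psi$, $\theta\in\R^d$.

The speed of TD learning is governed by the matrix $\bar A$ of its mean flow. Sakha, Kamalapurkar and Meyn \cite{SKM} show that
\begin{equation}
\theta^\tp\bar A\theta\le-g\,\theta^\tp\Sigma(0)\theta ,
\label{e:SKM}
\end{equation}
where $g>0$ is a spectral gap of the chain and $\Sigma(0)$ is the steady-state covariance of $\psi$. The bound does not involve $\gamma$, and it is preserved when the steady-state mean of $Q^\theta$ is subtracted as a baseline. Two causes of poor conditioning remain in \eqref{e:SKM}: a small gap, which matters when $\gamma$ is near one, and a poorly conditioned basis.

Least-squares TD \cite{BB} and Zap Q-learning \cite{DM17} address both causes by estimating a $d\times d$ matrix. A baseline is a correction of rank one, and costs only $d$ numbers. \emph{Is there any correction, short of a full matrix, that removes the effect of conditioning?} We show that there is none.

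\subsection{Temporal difference methods}

Given transitions $(Z_n,Z_n')$, the TD(0) recursion is
\begin{equation}
\theta_{n+1}=\theta_n+\alpha\,\TD_{n+1}\psi(Z_n),\qquad
\TD_{n+1}=c(Z_n)+\gamma Q^{\theta_n}(Z_n')-Q^{\theta_n}(Z_n).
\label{e:TD}
\end{equation}
Here $\bar A=-R(0)+\gamma R(1)$, where $R(k)=\E[\psi(Z_0)\psi(Z_k)^\tp]$ in steady state \cite{TVR}. Relative TD learning subtracts a multiple of an average of $Q^{\theta_n}$ from $\TD_{n+1}$ \cite{DM22,SKM}.

Two standard data models are considered. With \emph{independent transitions}, the pairs $(Z_n,Z_n')$ are i.i.d.\ copies of one steady-state transition. With a \emph{trajectory}, $Z_n'=Z_{n+1}$.

\subsection{Convergence rates}

The asymptotic covariance cannot detect the value of memory, since Polyak--Ruppert averaging attains the covariance of the best matrix gain with $O(d)$ storage \cite{PJ}. Any difference must appear in the transient. We therefore let the dimension grow with the number of samples, taking $n\approx td$ for a fixed $t>0$. For a target $\theta^*$, performance is measured by
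\[
\err(\theta)=\|\theta-\theta^*\|^2/\|\theta^*\|^2 .
\]
If $R(0)=I$ and $Q=Q^{\theta^*}$, this is the relative mean-square error of $Q^\theta$ under $\varpi$.

\subsection{Algorithms with bounded memory}

An \emph{algorithm with $s$ bits} has a state in $\{0,1\}^s$. It reads the samples one at a time, in exact real arithmetic. After each sample, it draws a new state from an arbitrary distribution that depends on the time, the old state and that sample. Its output $\hat\theta$ is an arbitrary function of its last state. There is no limit on computation.

With $s=o(d^2)$ and $O(\log d)$ bits per number, this covers baselines, eligibility vectors, averaging, momentum and variance reduction. It also covers matrix gains of rank $o(d/\log d)$, and replay buffers of that size.

\head{Contributions}
\begin{itemize}
\item With independent transitions, subquadratic memory costs a factor of the horizon in sample complexity, even for an orthonormal basis that represents $Q$ exactly (Theorem~\ref{t:lower}). Least squares does not pay this factor (Proposition~\ref{t:LS}).
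\item In the limit of small noise, the lower bound equals the error of TD(0) for every $t$, including the constant. In this regime TD(0) is minimax optimal among all algorithms with subquadratic memory (Theorem~\ref{t:TD}).
\item Along a trajectory, subquadratic memory costs a factor $\sqrt\kappa$, where $\kappa$ is the condition number of $\Sigma(0)$ (Theorem~\ref{t:cond}).
\end{itemize}
Policy evaluation is the one-action case of control, so the lower bounds also apply to the value estimates of Q-learning and policy iteration.

\head{Literature}
Low-rank methods that interpolate between TD and least-squares TD are proposed in \cite{GPW,PWW}. Lower bounds of order $\sqrt\kappa$ and $1/(1-\gamma)$ on the number of \emph{iterations} are known for first-order oracles \cite{NY}, and for policy evaluation methods confined to the span of past updates \cite{LLP}. Those bounds restrict how the data are used. The bounds here restrict only storage.

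For tabular problems with a simulator, recent work shows that model-free algorithms lose only logarithmic factors against model-based ones in the minimax sense \cite{OMF,ZC}. The present results exhibit a loss under linear function approximation, in the low-noise regime.

Raz \cite{Raz} proved a quadratic memory--sample tradeoff for parity learning. The closest earlier work is that of Sharan, Sidford and Valiant \cite{SSV}. They show that regression with an isotropic Gaussian design and subquadratic memory needs $\Omega(d\log\log(1/\varepsilon))$ samples. They conjecture that a design with condition number $\kappa$ can force $d\cdot\mathrm{poly}(\kappa)$ samples. The isotropic bound was improved in \cite{OAI} to $2^{-16}d\log_2(1/\varepsilon)$, for exact labels and uniformly in $\varepsilon$. Neither bound involves conditioning or a horizon. Space lower bounds for regression on a fixed data set appear in \cite{DKS}, and memory--query tradeoffs for nonsmooth convex problems in \cite{MSSV,Bla}.

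Three existing ideas enter the proof. The problem is viewed as pointer chasing \cite{NW,VW}. The score of a short message is bounded through its length, as in \cite{BHO}. A relative entropy is controlled by the entropy inequality and Gr\"onwall's lemma, as in Yau's method \cite{Yau}. The new ingredient is an interpolation by plane rotations that ties these together.

\head{Organization}
Section~\ref{s:main} states the results. Section~\ref{s:disc} gives an example and the limits of the theory, and Section~\ref{s:conc} concludes. The appendix contains all proofs.

\section{Main Results}
\label{s:main}

All lower bounds come from one family of models. Let $e$ be the first coordinate vector of $\R^d$.

\head{(A0)} For fixed $\rho\in(0,1)$ and $\gamma\in(0,1]$,
\[
Z_{k+1}=\rho M^\tp Z_k+\sigma W_{k+1},\qquad \sigma^2=1-\rho^2,\qquad c(z)=e^\tp z,\qquad\psi(z)=z .
\]
The $W_k$ are i.i.d.\ $N(0,I)$, and $M$ is an unknown $d\times d$ orthogonal matrix, drawn from Haar measure. The data are independent transitions.

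\head{(A1)} For each $d$ the algorithm has $s$ bits and reads $n\le td$ samples. The number $t$ is fixed, and $s/d^2\to0$ as $d\to\infty$.

\smallskip
Write $\beta=\gamma\rho$. Under (A0) the chain is geometrically ergodic, $\varpi=N(0,I)$, and $\Sigma(0)=R(0)=I$. The sum \eqref{e:Q} converges even for $\gamma=1$, and $Q=Q^{\theta^*}$ with
\[
\theta^*=(I-\beta M)^{-1}e,\qquad \bar A=-(I-\beta M).
\]
The symbol $\op$ denotes a quantity that tends to zero in probability as $d\to\infty$.

\subsection{Discounting and mixing}

\begin{theorem}[Lower bound]
\label{t:lower}
Under \emph{(A0)--(A1)},
\begin{equation}
\err(\hat\theta)\ \ge\ \beta^2\exp\bigl(-(1-\beta^2)t\bigr)-\op .
\label{e:lower}
\end{equation}
\end{theorem}

An equivalent form follows by a diagonal argument. For each $\varepsilon>0$ there is $c_0=c_0(\varepsilon,t,\gamma,\rho)>0$ such that, for large $d$, every algorithm with $c_0d^2$ bits has error at least $\beta^2e^{-(1-\beta^2)t}-\varepsilon$ with probability at least $1-\varepsilon$.

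The next result shows that the obstacle is memory. Least-squares policy evaluation \cite{NB} stores two $d\times d$ matrices, and iterates
\begin{equation}
\theta^{(j+1)}=e+\gamma\Bigl(\sum_nZ_nZ_n^\tp\Bigr)^{-1}\Bigl(\sum_nZ_nZ_n'^\tp\Bigr)\theta^{(j)},\qquad\theta^{(0)}=e .
\label{e:LS}
\end{equation}

\begin{proposition}[Quadratic memory]
\label{t:LS}
Under \emph{(A0)}, if $n/d\to t>2$, then for every fixed $J$,
\[
\err(\theta^{(J)})\le\frac1{t-2}+\beta^{2J+2}+\op .
\]
\end{proposition}

Increasing $J$ costs no data. The sample size needed by least squares is therefore $O(d)$, uniformly in both $\gamma$ and $\rho$.

\subsection{Optimality of TD(0)}

Write $\TD^\theta=c(Z)+\gamma Q^\theta(Z')-Q^\theta(Z)$ for a steady-state transition $(Z,Z')$.

\begin{theorem}[TD(0) is minimax optimal]
\label{t:TD}
Consider \eqref{e:TD} with independent transitions.

\smallskip\noindent{\rm(i)} Take any chain and basis such that $R(0)=I$ and
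\begin{equation}
\E[\|\psi(Z)\|^2(\TD^\theta)^2]\le(d+2)\,\E[(\TD^\theta)^2]\quad\text{for all }\theta .
\label{e:mom}
\end{equation}
This includes \emph{(A0)} for each $M$, and every orthonormal basis with $\|\psi\|^2\le d+2$. For $\gamma<1$ and $\alpha=1/(d+2)$,
\[
\bigl(\E\|\theta_n-\theta^*\|^2\bigr)^{1/2}\le\Bigl(1-\frac{1-\gamma^2}{d+2}\Bigr)^{n/2}\|\theta_0-\theta^*\|+\frac{(\E[(\TD^{\theta^*})^2])^{1/2}}{1-\gamma}.
\]

\noindent{\rm(ii)} Under \emph{(A0)}, take $\theta_0=e$ and $\alpha=\eta/(d+2)$ with $0<\eta\le1/4$. For every $M$,
\[
\E[\err(\theta_n)\mid M]\le\exp\Bigl(-\frac{\eta(1-\beta^2)n}{2(d+2)}\Bigr)+4\eta .
\]

\noindent{\rm(iii)} Under \emph{(A0)}, for every $\gamma<1$ and $t>0$,
\[
\lim_{\rho\uparrow1}\ \inf\ \limsup_{d\to\infty}\ \sup_M\ \E[\err(\hat\theta)\mid M]\ =\ \gamma^2\exp\bigl(-(1-\gamma^2)t\bigr),
\]
where the infimum is over all algorithms satisfying \emph{(A1)}. The limit is attained by TD(0) with $\alpha=1/(d+2)$ and $\theta_0=e$, using $O(d\log d)$ bits.
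\end{theorem}

Fix a small target error, and take $\beta\ge1/2$. By \eqref{e:lower} and part (ii), the sample complexity with subquadratic memory is $\Theta(d/(1-\gamma\rho))$. By Proposition~\ref{t:LS} it is $O(d)$ with quadratic memory.

\subsection{Conditioning of the basis}

The next result concerns a single trajectory with perfect mixing. Call a problem \emph{Gaussian i.i.d.} if the states $Z_k$ are i.i.d., $\psi(Z_k)\sim N(0,\Sigma(0))$, and
\[
c(Z_k)=\psi(Z_k)^\tp\theta^\circ+\xi_k,
\]
where $\xi_k$ is centered Gaussian and independent of $\psi(Z_k)$. In this case $\bar A=-\Sigma(0)$, and the stationary point of the mean flow is $\theta^\circ$. This holds for TD($\lambda$) and relative TD($\lambda$), whatever the discount factor and baseline. The task is thus linear regression, and $\err$ is now measured from $\theta^\circ$.

\begin{theorem}[Conditioning]
\label{t:cond}
Fix $t>0$.

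\smallskip\noindent{\rm(i)} For each $\kappa\ge9$ and $\nu>0$ there is, for each $d\ge2$, a distribution over Gaussian i.i.d.\ problems with $\operatorname{cond}(\Sigma(0))\le\kappa$ and the following properties. Least squares with $2d$ samples has $\E[\err]\le2\nu$. Every algorithm satisfying \emph{(A1)} has, with probability tending to one,
\[
\err(\hat\theta)\ge\tfrac15\exp(-4t/\sqrt\kappa).
\]

\noindent{\rm(ii)} Suppose that $\Sigma(0)=I$, that $\theta^\circ$ is uniform on the unit sphere, and that the noise has any fixed positive variance. Under \emph{(A1)}, $\err(\hat\theta)\ge e^{-t}-\op$.
\end{theorem}

By part (i), error $\varepsilon$ requires about $\frac14d\sqrt\kappa\log(1/(5\varepsilon))$ samples or more. For small noise, accelerated stochastic gradient descent \cite{Jain} matches this up to logarithmic factors with $O(d)$ stored numbers. Part (ii) gives the exact constant in the isotropic case. It is matched, as the noise vanishes, by Theorem~\ref{t:TD}\,(i) with $\gamma=0$.

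\subsection{One-way protocols}
\label{s:protocol}

Theorem~\ref{t:lower} is derived from a statement about communication. Fix an integer $r\ge1$, a fraction $p\in(0,1/9)$ and a noise level $\varsigma>0$. Let $P_1,\dots,P_r$ be the orthogonal projections onto uniformly random subspaces $G_1,\dots,G_r$ of dimension $\lceil pd\rceil$, and write $P_i^\perp=I-P_i$. Put
\begin{equation}
Y_i=MP_i+\frac{\varsigma}{\sqrt d}\,\Xi_i ,
\label{e:Y}
\end{equation}
where $\Xi_i$ is a $d\times d$ standard Gaussian matrix. The Haar matrix $M$, the $P_i$ and the $\Xi_i$ are all independent.

In a \emph{protocol}, players $1,\dots,r$ speak once each, in order. Player $i$ sees $Y_i$, the projections $P_1,\dots,P_i$ and all earlier messages. She writes a message $S_i\in\{0,1\}^s$, possibly at random. The output $\hat\theta$ is a function of all messages and projections.

\begin{theorem}[Hidden vectors]
\label{t:hidden}
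Fix integers $m_1,\dots,m_r\ge0$ and $j\ge1$, and put $T_i=P_i^\perp(MP_i)^{m_i}$. For every protocol with $\|\hat\theta\|\le1$,
\[
\E\bigl[\langle\hat\theta,\,M^jT_r\cdots T_1e\rangle^2\bigr]\le C\,\frac s{d^2}+o(1).
\]
The constant $C$ and the $o(1)$ term do not depend on $s$ or on the protocol.
\end{theorem}

The intuition is as follows. To follow $e,Me,M^2e,\dots$, a player must apply $M$ to the current vector. Player $i$ can do so only for the part that lies in $G_i$. Earlier players may have seen $M$ on the remaining part, but did not know that it would be needed, and could not record everything. Each application of $M$ therefore takes an exponential waiting time with mean $d$ samples. After $td$ samples the number $N_t$ of applications is Poisson, and $\E[\beta^{2N_t}]=e^{-(1-\beta^2)t}$.

\section{Discussion}
\label{s:disc}

\subsection{An example}

Take $\gamma=1$ and $\rho^2=0.999$ in (A0), and let $d$ be large. After $12d$ samples, least squares has error at most about $0.1$. Every algorithm with subquadratic memory has error at least $0.98$, and needs more than $2300\,d$ samples to reach $0.1$. These numbers come from the formulas above, and no simulation is involved.

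\subsection{Scope of the results}

\begin{itemize}
\item The parameters $t,\gamma,\rho,\kappa$ are fixed as $d\to\infty$. The constant $c_0$ produced by the proof deteriorates at least exponentially in these parameters. The results do not cover $\kappa$ or $1/(1-\gamma)$ of size polynomial in $d$.
\item The noise may be arbitrarily small, but it must be positive. The conjecture of \cite{SSV} is thus not settled here for exact labels, or for polynomially large $\kappa$. For the same reasons, Theorem~\ref{t:cond}\,(ii) does not subsume \cite{OAI}.
\item Theorem~\ref{t:lower} is for independent transitions. It is not claimed for a trajectory of (A0), in which the pairs $(Z_k,Z_{k+j})$ give direct information on $M^j$. Theorem~\ref{t:cond} does hold for a trajectory.
\end{itemize}

\section{Conclusions}
\label{s:conc}

A baseline repairs the one slow direction that comes from constant functions. When the number of slow directions is proportional to $d$ and they are unknown, no repair with subquadratic memory is possible. In the worst case TD(0) is already optimal, and the advantage of least-squares methods requires their quadratic storage.

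It would be valuable to obtain a memory threshold $d^2/\mathrm{poly}(\kappa)$, to remove the noise, and to find the optimal error when the memory is a fixed fraction of $d^2$.

\begin{thebibliography}{99}\small
\bibitem{BHO} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{Bla} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In \emph{FOCS}, 2024.
\bibitem{BB} S.~J. Bradtke and A.~G. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22, 1996.
\bibitem{DKS} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{COLT}, 2019.
\bibitem{DM17} A.~M. Devraj and S.~P. Meyn. Zap Q-learning. In \emph{NeurIPS}, 2017.
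\bibitem{DM22} A.~M. Devraj and S.~P. Meyn. Q-learning with uniformly bounded variance. \emph{IEEE Trans. Automat. Control}, 67, 2022.
\bibitem{GPW} C.~Gehring, Y.~Pan and M.~White. Incremental truncated LSTD. In \emph{IJCAI}, 2016.
\bibitem{Jain} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli and A.~Sidford. Accelerating stochastic gradient descent for least squares regression. In \emph{COLT}, 2018.
\bibitem{LLP} T.~Li, G.~Lan and A.~Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. \emph{SIAM J. Math. Data Sci.}, 5, 2023.
\bibitem{MSSV} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.
\bibitem{Mec} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{NB} A.~Nedi\'c and D.~P. Bertsekas. Least squares policy evaluation algorithms with linear function approximation. \emph{Discrete Event Dyn. Syst.}, 13, 2003.
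\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{OAI} OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, \texttt{github.com/openai/math}, September 2026.
\bibitem{OMF} Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
\bibitem{PWW} Y.~Pan, A.~White and M.~White. Accelerated gradient temporal difference learning. In \emph{AAAI}, 2017.
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem{Raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. In \emph{FOCS}, 2016.
\bibitem{SKM} M.~S. Sakha, R.~Kamalapurkar and S.~Meyn. Stability and sensitivity analysis of relative temporal-difference learning: extended version. arXiv:2603.27874, 2026.
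\bibitem{SSV} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}, 2019.
\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VW} E.~Viola and A.~Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. \emph{Combinatorica}, 29, 2009.
\bibitem{Yau} H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg--Landau models. \emph{Lett. Math. Phys.}, 22, 1991.
\bibitem{ZC} M.~Zurek and Y.~Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.
\end{thebibliography}

\appendix
\section{Appendices}

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Constants $C,c>0$ depend on the fixed parameters, but not on $d$, $s$ or the protocol. The dimension is assumed large. A vector is \emph{uniform in} a subspace if it is uniform on the unit sphere of that subspace.

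\subsection{Spheres, Haar measure and entropy}

The following facts are standard; see \cite{Ver,Mec} for the first three.

\head{(F1)} If $w$ is uniform in a subspace of dimension $D$, then $\E e^{\langle x,w\rangle}\le e^{\|x\|^2/(2D)}$. A $1$-Lipschitz function of $w$ deviates from its mean by more than $\delta$ with probability at most $2e^{-cD\delta^2}$. For bounded vectors $x,y$ independent of $P_i$, we have $\langle x,P_iy\rangle=p\langle x,y\rangle+\op$.

\head{(F2)} The singular values of a $D\times k$ standard Gaussian matrix, $k\le D$, lie within $\sqrt k+x$ of $\sqrt D$ with probability at least $1-2e^{-x^2/2}$. For a $d\times d$ standard Gaussian matrix $\Xi$ and $x\ge0$, we have $\E e^{x\|\Xi\|}\le e^{2x\sqrt d+x^2/2}$.

\head{(F3)} Suppose that a Haar matrix $M$ is applied to a sequence of vectors, each chosen using only the earlier images and randomness independent of $M$. Let $E$ be their span. Given this history, $M$ is uniform among the orthogonal matrices that have the observed restriction to $E$. In particular, if $q\perp E$ is a known unit vector, then $Mq$ is uniform in $(ME)^\perp$. If $R$ is a known orthogonal matrix that fixes $E$ pointwise, then $MR$ has the same conditional law as $M$.

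\head{(F4)} The entropy inequality: $\E_\mu[X]\le\mathrm{KL}(\mu\|\mu')+\log\E_{\mu'}[e^X]$.

\begin{lemma}
\label{t:sphere}
If $w$ is uniform in a subspace of dimension at least $d/2$, and $\|B\|\le1$, then
\[
\E\exp\bigl(\tfrac d8\|Bw\|^2\bigr)\le\exp\bigl(\tfrac12\|B\|_F^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $g\sim N(0,I)$ be independent of $w$. The left side equals $\E\exp(\frac12\sqrt d\,\langle g,Bw\rangle)$. By (F1) this is at most $\E\exp(\frac14\|B^\tp g\|^2)=\prod_l(1-b_l^2/2)^{-1/2}$, where the $b_l$ are the singular values of $B$. Finally, $-\log(1-x)\le2x$ on $[0,\frac12]$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:hidden}}

We deform the law of the protocol, one plane rotation at a time, into a law under which the target vector is uniform in a large subspace given all messages. The deformation is shown to cost relative entropy $O(1+s/d)$.

\head{Step 1: Letters and pointers.}
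If $m_i=0$ then $T_i=P_i^\perp$. Otherwise,
\[
T_i=(P_i^\perp M)(P_iM)^{m_i-1}P_i .
\]
This gives a factorization $M^{j-1}T_r\cdots T_1=\Lambda_\ell\cdots\Lambda_1$ into \emph{letters} of two kinds.
\begin{itemize}
\item An \emph{opening} letter is the first one applied in some $T_i$. It equals $P_i$ or $P_i^\perp$.
\item A \emph{stepping} letter has the form $\Pi M$, with $\Pi\in\{P_i,P_i^\perp,I\}$.
\end{itemize}
Let $i_a$ be the index $i$ of the factor $T_i$ that contains letter $a$, with $i_a=r+1$ for the letters of $M^{j-1}$. Let $a_i$ be the last letter of $T_i$. We say that it \emph{closes} $T_i$. Note that $a_i<a$ if and only if $i<i_a$.

Define subspaces $E_a$ and unit vectors $q_a\perp E_a$ recursively, starting from $E_0=\{0\}$ and $q_0=e$.
\begin{itemize}
\item For an opening letter of $T_i$, put $E_a=E_{a-1}$. Let $u$ be the projection of $q_{a-1}$ onto $G_i^\perp\cap E_a^\perp$. Put $u_a=u$ if $\Lambda_a=P_i^\perp$, and $u_a=q_{a-1}-u$ if $\Lambda_a=P_i$.
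\item For a stepping letter $\Pi M$, put $E_a=E_{a-1}+\R q_{a-1}$. Let $\Pi_a$ be the projection onto $\operatorname{range}(\Pi)\cap E_a^\perp$, and put $u_a=\Pi_aMq_{a-1}$.
\end{itemize}
In both cases $u_a\ne0$ almost surely, and we set $q_a=u_a/\|u_a\|$.

Next draw $v_a$, using fresh randomness, uniformly in $(E_a+\R q_a)^\perp$. If letter $a$ closes $T_i$, draw it uniformly in $G_i^\perp\cap(E_a+\R q_a)^\perp$ instead. These subspaces have dimension at least $d/2$.

Let $\F_a^-$ be generated by the $P_i$ with $i\le\min(i_a,r)$, by $v_1,\dots,v_{a-1}$, and by the restriction of $M$ to $E_a$. It determines $u_1,\dots,u_a$. Let $\F_a$ be generated by $\F_a^-$ and $v_a$. Fact (F3) applies to the history $\F_a$, with $E=E_a$.

\begin{lemma}
\label{t:track}
$\Lambda_\ell\cdots\Lambda_1e=\bigl(\prod_a\|u_a\|\bigr)q_\ell+\op$.
\end{lemma}

\begin{proof}
The letters are contractions, so it suffices to show that $\Lambda_aq_{a-1}-u_a=\op$ for each $a$.

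For a stepping letter, this difference is the projection of $Mq_{a-1}$ onto an $\F_{a-1}$-measurable subspace of dimension at most $\ell$. It is $\op$ by (F3).

For an opening letter of $T_i$, the difference is, up to sign, the projection of $P_i^\perp q_{a-1}$ onto $P_i^\perp E_a$. Take an orthonormal basis of $E_a$, together with $q_{a-1}$. This orthonormal family is independent of $P_i$. By (F1), the Gram matrix of its image under $P_i^\perp$ tends to $(1-p)I$. The claim follows.
\end{proof}

It therefore suffices to prove
\begin{equation}
\E[\langle\hat\theta,Mq_\ell\rangle^2]\le C\,(1+s/d)/d .
\label{e:goal}
\end{equation}

\head{Step 2: The interpolation.}
Put
\[
\Omega_a=v_aq_a^\tp-q_av_a^\tp,\qquad R_a(\phi)=\exp(\phi\,\Omega_a),\qquad R_a=R_a(\pi/2).
\]
Thus $R_a^\tp q_a=-v_a$ and $R_a^\tp v_a=q_a$. The rotation $R_a(\phi)$ fixes $E_a$ pointwise. If $a=a_i$, it also fixes $G_i$ pointwise, because then $q_a,v_a\perp G_i$.

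For $1\le a\le\ell$ and $0\le\phi\le\pi/2$, define
\[
M_i(a,\phi)=\begin{cases}MR_a(\phi)R_{a-1}\cdots R_{a_i},&a_i<a,\\ MR_a(\phi),&a_i=a,\\ M,&a_i>a.\end{cases}
\]
Call $(M,P_1,\dots,P_r,v_1,\dots,v_\ell)$ the \emph{hidden variables}. Under the law $\P_{a,\phi}$ they have their true distribution, and the protocol is run with $M_i(a,\phi)$ in place of $M$ in \eqref{e:Y}. Write $\P$ for the true joint law of the hidden variables and the messages.

If $a_i=a$, then $M_i(a,\phi)P_i=MP_i$ for every $\phi$. It follows that
\begin{equation}
\P_{1,\phi}=\P\quad\text{for all }\phi,\qquad \P_{a,0}=\P_{a-1,\pi/2}\quad\text{for }a\ge2 .
\label{e:chain}
\end{equation}
During stage $a$, only the observations of the players $i<i_a$ change.

\begin{lemma}
\label{t:secret}
Given $\F_a^-$, the matrix $MR_a$ is independent of $v_a$. Moreover, $Mq_a=-(MR_a)v_a$.
\end{lemma}

\begin{proof}
By (F3), the law of $MR_a$ given $\F_a$ is uniform among the orthogonal matrices that agree with $M$ on $E_a$. This law is $\F_a^-$-measurable. The identity follows from $R_av_a=-q_a$.
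\end{proof}

\head{Step 3: The likelihood of a message.}
Let $f_i(y)\in[0,1]$ be the probability that player $i$ writes $S_i$ on seeing $Y_i=y$. It also depends on $S_1,\dots,S_i$ and $P_1,\dots,P_i$. For a matrix $B$, define
\[
L_i(B)=\E_\Xi\bigl[f_i(BP_i+\varsigma\,\Xi/\sqrt d)\bigr],\qquad
\hat\Xi_i(B)=\frac{\E_\Xi[\,\Xi\,f_i(BP_i+\varsigma\,\Xi/\sqrt d)]}{L_i(B)} .
\]
For any message that can occur, $L_i$ is smooth and positive. Differentiating the Gaussian density along a curve $B(\phi)$ gives
\begin{equation}
\frac d{d\phi}\log L_i(B)=\frac{\sqrt d}{\varsigma}\,\bigl\langle\hat\Xi_i(B),\,\dot BP_i\bigr\rangle .
\label{e:grad}
\end{equation}
Apply Jensen's inequality to $\exp\langle\hat\Xi_i,\Xi\rangle$ under the Gaussian law tilted by $f_i/L_i$. Since $f_i\le1$, this gives $\exp(\|\hat\Xi_i\|_F^2)\le\exp(\frac12\|\hat\Xi_i\|_F^2)/L_i$. Hence
\begin{equation}
\|\hat\Xi_i\|_F^2\le2\log(1/L_i).
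\label{e:level1}
\end{equation}

From now on, $L_i$ and $\hat\Xi_i$ are evaluated at $M_i(a,\phi)$. There are $2^s$ messages, so $\P_{a,\phi}\{L_i<e^{-s-d}\}\le e^{-d}$. Under $\P_{a,\phi}$, the matrix $\hat\Xi_i$ is the conditional mean of $\Xi_i$ given the hidden variables and $S_1,\dots,S_i$. From \eqref{e:level1}, Jensen's inequality and (F2),
\begin{equation}
\P_{a,\phi}\bigl\{\|\hat\Xi_i\|_F^2>2(s+d)\bigr\}\le e^{-d},\qquad
\E_{a,\phi}\,e^{x\|\hat\Xi_i\|}\le e^{2x\sqrt d+x^2/2}\quad(x\ge0).
\label{e:tails}
\end{equation}

Define
\[
h_a(\phi)=\mathrm{KL}(\P\,\|\,\P_{a,\phi})=\sum_i\E\bigl[\log L_i(M)-\log L_i(M_i(a,\phi))\bigr].
\]
We have $\E\log(1/L_i(M))\le s$, since this is the conditional entropy of a message. By \eqref{e:grad} and \eqref{e:level1}, $(1+\log(1/L_i))^{1/2}$ is Lipschitz along the interpolation, with a deterministic constant. Hence $h_a$ is finite, and may be differentiated under the expectation:
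\begin{equation}
h_a'(\phi)=\E[-\Upsilon],\qquad \Upsilon=\sum_{i<i_a}\frac d{d\phi}\log L_i(M_i(a,\phi)).
\label{e:hprime}
\end{equation}

\head{Step 4: The score is small under the deformed law.}

\begin{lemma}
\label{t:score}
There are constants $\lambda,C>0$ such that, for all $a\ge2$ and all $\phi$,
\[
\log\E_{a,\phi}[e^{-\lambda\Upsilon}]\le C(1+s/d).
\]
\end{lemma}

\begin{proof}
Put $N=MR_a(\phi)R_{a-1}$. For $i<i_a$ we have $M_i(a,\phi)=NU_i$, where $U_i=R_{a-2}\cdots R_{a_i}$, and $U_i=I$ if $a_i=a-1$. For these $i$, both $U_i$ and $P_i$ are $\F_{a-1}^-$-measurable. Also,
\[
\frac{dN}{d\phi}=N(\tilde v\tilde q^\tp-\tilde q\tilde v^\tp),\qquad \tilde q=R_{a-1}^\tp q_a,\quad\tilde v=R_{a-1}^\tp v_a .
\]
By \eqref{e:grad},
\begin{equation}
\Upsilon=\frac{\sqrt d}{\varsigma}\,\langle\tilde v,K\tilde q\rangle,\qquad
K=\Gamma-\Gamma^\tp,\qquad \Gamma=N^\tp\sum_{i<i_a}\hat\Xi_iP_iU_i^\tp .
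\label{e:score}
\end{equation}

\emph{Reduction to $\phi=0$.}
The score is a fixed function of the variables in $\F_a$, the matrix $MR_a(\phi)$, and the messages $S_i$ with $i<i_a$. Under $\P_{a,\phi}$, these messages are drawn from a fixed kernel that depends only on $\F_a$ and $MR_a(\phi)$. By (F3), the law of $MR_a(\phi)$ given $\F_a$ does not depend on $\phi$. So neither does the law of $\Upsilon$. For the rest of this proof, we work under $\P_{a,0}$, with $N=MR_{a-1}$.

\emph{Independence.}
Let $\mathcal H$ be generated by $\F_{a-1}^-$, $N$, and the messages $S_i$ with $i<i_a$. The matrix $K$ is $\mathcal H$-measurable. The kernel of these messages depends only on $\F_{a-1}^-$ and $N$. This has three consequences.
\begin{enumerate}
\item[(a)] Given $\mathcal H$, the vector $v_{a-1}$ is still uniform in its subspace, by Lemma~\ref{t:secret}.
\item[(b)] If letter $a$ is an opening letter, then $P_{i_a}$ is independent of $(\mathcal H,v_{a-1})$.
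\item[(c)] Given $\mathcal H$ and $\F_a^-$, the vector $v_a$ is still uniform in its subspace.
\end{enumerate}

\emph{A good event.}
Let $\mathcal G_1\in\mathcal H$ be the event on which $\|K\|\le6r\sqrt d$ and $\|K\|_F\le6r\sqrt{s+d}$. By \eqref{e:tails}, its complement has probability at most $2re^{-d/2}$. Put $\bar K=K/(6r\sqrt d)$ on $\mathcal G_1$, and $\bar K=0$ elsewhere. Then
\[
\|\bar K\|\le1,\qquad\|\bar K\|_F^2\le1+s/d .
\]
Put $\mathcal G=\mathcal G_1$ for an opening letter, and $\mathcal G=\mathcal G_1\cap\{\|u_a\|^2\ge p/2\}$ for a stepping letter. In the second case $\Pi_a$ has rank at least $pd-\ell$, and $Mq_{a-1}$ is conditionally uniform in a subspace of codimension at most $\ell$. By (F1), $\mathcal G^c$ has probability at most $Ce^{-cd}$ in both cases.

\emph{The vector $\bar K\tilde q$ is small.}
We claim that there are random variables $X_1,X_2\ge0$ such that
\begin{equation}
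\|\bar K\tilde q\|^2\le\frac6p(X_1+X_2)\ \text{ on }\mathcal G,\qquad
\E_{a,0}\,e^{dX_l/8}\le e^{(1+s/d)/2},\quad l=1,2 .
\label{e:X}
\end{equation}

Suppose first that letter $a$ is an opening letter. By (b), the law of $q_a$ given $(\mathcal H,v_{a-1})$ is invariant under all orthogonal maps that fix $E_a+\R q_{a-1}$ pointwise. Hence $q_a=b_1q_{a-1}+b_2w$, where $b_1^2+b_2^2=1$ and $w$ is conditionally uniform in $(E_a+\R q_{a-1})^\perp$. This gives
\[
\tilde q=-b_1v_{a-1}+b_2R_{a-1}^\tp w .
\]
Take $X_1=\|\bar Kv_{a-1}\|^2$ and $X_2=\|\bar KR_{a-1}^\tp w\|^2$. The first part of \eqref{e:X} is the Cauchy--Schwarz inequality. The second is Lemma~\ref{t:sphere}, applied given $\mathcal H$ for $X_1$, and given $(\mathcal H,v_{a-1})$ for $X_2$.

Suppose next that letter $a$ is a stepping letter. Then $q_a\perp q_{a-1}$, so
\[
\tilde q=\frac{u_a+\langle u_a,v_{a-1}\rangle(q_{a-1}-v_{a-1})}{\|u_a\|}.
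\]
Take $X_1=\|\bar Ku_a\|^2$ and $X_2=\langle u_a,v_{a-1}\rangle^2$. Then $\|\bar K\tilde q\|^2\le3(X_1+X_2)/\|u_a\|^2$, which gives the first part of \eqref{e:X}. The projection $\Pi_a$ is $\F_{a-1}^-$-measurable, and $u_a=-\Pi_aNv_{a-1}$ by Lemma~\ref{t:secret}. By (a), Lemma~\ref{t:sphere} therefore applies to $X_1$ given $\mathcal H$. By (F3) it also applies to $X_2=\langle Mq_{a-1},\Pi_av_{a-1}\rangle^2$ given $\F_{a-1}$. This proves \eqref{e:X}.

\emph{The exponential moment.}
Integrate \eqref{e:score} over $v_a$, using (c) and (F1). Then apply \eqref{e:X} and the Cauchy--Schwarz inequality. For a small enough constant $\lambda$,
\[
\E_{a,0}[e^{-\lambda\Upsilon}\mathbf 1_{\mathcal G}]
\le\E_{a,0}\Bigl[\exp\Bigl(\frac{36r^2\lambda^2}{\varsigma^2}\,d\,\|\bar K\tilde q\|^2\Bigr)\mathbf 1_{\mathcal G}\Bigr]
\le\E_{a,0}\,e^{d(X_1+X_2)/16}\le e^{(1+s/d)/2}.
\]
On the complement we use $|\Upsilon|\le(2\sqrt d/\varsigma)\sum_i\|\hat\Xi_i\|$. H\"older's inequality and \eqref{e:tails} give $\E_{a,0}\,e^{2\lambda|\Upsilon|}\le e^{C\lambda d}$ for $\lambda\le1$. Therefore
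\[
\E_{a,0}[e^{-\lambda\Upsilon}\mathbf 1_{\mathcal G^c}]\le\bigl(Ce^{-cd}e^{C\lambda d}\bigr)^{1/2},
\]
which is bounded when $\lambda$ is small enough.
\end{proof}

\head{Step 5: Conclusion.}
Combining \eqref{e:hprime}, (F4) and Lemma~\ref{t:score},
\[
\lambda\,h_a'(\phi)\le h_a(\phi)+C(1+s/d).
\]
By \eqref{e:chain}, $h_1\equiv0$ and $h_a(0)=h_{a-1}(\pi/2)$. Gr\"onwall's lemma, over the $\ell$ stages, gives
\[
h_\ell(\pi/2)\le Ce^{\pi\ell/(2\lambda)}(1+s/d).
\]

Under $\P_{\ell,\pi/2}$, every player's matrix has the form $(MR_\ell)U$, with $U$ measurable with respect to $\F_\ell^-$. All the projections are also $\F_\ell^-$-measurable. By Lemma~\ref{t:secret}, $v_\ell$ is therefore uniform in its subspace given $\F_\ell^-$, $MR_\ell$ and all messages. These variables determine $\hat\theta$, and $Mq_\ell=-(MR_\ell)v_\ell$. Lemma~\ref{t:sphere} gives
\[
\E_{\ell,\pi/2}\exp\bigl(\tfrac d8\langle\hat\theta,Mq_\ell\rangle^2\bigr)\le e^{1/2}.
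\]
By (F4), $\frac d8\,\E[\langle\hat\theta,Mq_\ell\rangle^2]\le h_\ell(\pi/2)+\frac12$. This is \eqref{e:goal}. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

Fix a small $p>0$ and put $r=\lceil t/p\rceil$. We have $\frac12\le\|\theta^*\|\le1/(1-\beta)$. Projecting $\hat\theta$ onto the ball of radius $1/(1-\beta)$ can only reduce its error, so we may assume that $\hat\theta$ is bounded.

\head{Step 1: An algorithm is a protocol.}
A covariance computation shows that a transition can be generated backwards, as $Z=\rho MZ'+\sigma W'$, with $Z'$ and $W'$ independent $N(0,I)$. Split the data into $r$ blocks of $\lceil pd\rceil$ samples, adding unused samples if necessary. Let $\mathbf Z_i'$ be the matrix whose columns are the next states in block $i$, and let $G_i$ be their span.

Take $\varsigma=\sigma/3$. Player $i$ draws $\mathbf Z_i'$ from its conditional law given $P_i$, and computes
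\[
\rho Y_i\mathbf Z_i'=\rho M\mathbf Z_i'+\rho\varsigma\,\Xi_i\mathbf Z_i'/\sqrt d .
\]
By (F2), $\|\mathbf Z_i'\|\le3\sqrt d$ with probability tending to one. On this event, the rows of the last term are conditionally independent Gaussian vectors, with a known covariance that is at most $\sigma^2I$. The player adds independent noise to bring the covariance up to $\sigma^2I$. She now holds a block with the correct law. She runs the algorithm on it, starting from the state $S_{i-1}$, and writes the new state as her message.

Outside an event of vanishing probability, $\hat\theta$ is thus the output of a protocol.

\head{Step 2: A hidden part of $\theta^*$.}
Put $y_0=e$ and
\begin{equation}
w_i=(I-\beta MP_i)^{-1}y_{i-1},\qquad y_i=P_i^\perp w_i,\qquad x_i=(I-\beta M)^{-1}y_i,\qquad \zeta=\beta Mx_r .
\label{e:ywx}
\end{equation}
Expanding the inverses,
\[
\zeta=\sum_{j\ge1}\ \sum_{m_1,\dots,m_r\ge0}\beta^{\,j+m_1+\dots+m_r}\,M^jT_r\cdots T_1e .
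\]
The series converges absolutely, uniformly in $d$. Theorem~\ref{t:hidden} now shows that, at any fixed noise level,
\begin{equation}
\langle\hat\theta,\zeta\rangle=\op\quad\text{for every protocol with bounded output and }s=o(d^2).
\label{e:orth}
\end{equation}

\head{Step 3: The remainder is orthogonal to $\zeta$.}
From \eqref{e:ywx}, $y_{i-1}-y_i=(I-\beta M)P_iw_i$. Hence
\begin{equation}
x_{i-1}-x_i=P_iw_i .
\label{e:dx}
\end{equation}
Since $x_0=\theta^*=e+\beta Mx_0$, we obtain
\[
\theta^*-\zeta=e+\beta\sum_{i=1}^rMP_iw_i .
\]
A protocol with a small noise level $\varsigma'$ can approximate this vector. Player $i$ substitutes $Y_i$ for $MP_i$. She writes her approximations of $y_i$ and of the partial sum, truncated and rounded to $O(d\log d)$ bits. By (F2), $\|Y_i-MP_i\|\le3\varsigma'$ with probability tending to one. The output is then within $C\varsigma'+o(1)$ of $\theta^*-\zeta$, where $C$ depends only on $r$ and $\beta$.

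By \eqref{e:orth}, $|\langle\theta^*-\zeta,\zeta\rangle|\le C\varsigma'+\op$. The left side does not depend on $\varsigma'$, so it is $\op$. Returning to the given algorithm and using \eqref{e:orth} again,
\begin{equation}
\|\theta^*-\hat\theta\|^2\ge2\langle\theta^*-\hat\theta,\zeta\rangle-\|\zeta\|^2=\|\zeta\|^2+\op=\beta^2\|x_r\|^2+\op .
\label{e:pyth}
\end{equation}

\head{Step 4: The size of $x_r$.}
Write $P=P_i$ and $x=x_{i-1}$. By \eqref{e:dx}, $P^\perp x_i=P^\perp x$. Since $Py_i=0$, we also have $Px_i=\beta PMx_i$. Thus
\[
\|x_i\|^2=\|P^\perp x\|^2+\beta^2\|PMx_i\|^2 .
\]
The vectors $x$ and $Mx$ are independent of $P$. By (F1), both $\|Px\|^2$ and $\|PMx\|^2$ equal $p\|x\|^2+\op$.

The norm $\|PMP\|$ is distributed as that of a $k\times k$ corner of a Haar matrix, with $k=\lceil pd\rceil$. Such a corner consists of the first $k$ rows of $B(B^\tp B)^{-1/2}$, for a $d\times k$ standard Gaussian matrix $B$. By (F2), its norm is at most $2\sqrt p/(1-\sqrt p)+\op$. This is below $\eta:=3\sqrt p<1$ with probability tending to one.

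By \eqref{e:dx}, $PMx_i=PMx+PMP\,(Px_i-Px)$. Since $\|Px_i\|\le\|PMx_i\|$,
\[
(1+\eta)\|PMx_i\|\ge(1-\eta)\sqrt p\,\|x\|-\op .
\]
Using $((1-\eta)/(1+\eta))^2\ge1-4\eta$, we conclude that
\[
\|x_i\|^2\ge\bigl(1-(1-\beta^2)p-12p^{3/2}\bigr)\|x_{i-1}\|^2-\op .
\]
Together with \eqref{e:pyth} and $x_0=\theta^*$, this gives
\[
\err(\hat\theta)\ge\beta^2\bigl(1-(1-\beta^2)p-12p^{3/2}\bigr)^{\lceil t/p\rceil}-\op .
\]
Letting $p\downarrow0$ proves \eqref{e:lower}. \qed

\subsection{Proof of Proposition~\ref{t:LS}}

Let $H=\sum_nZ_nZ_n^\tp$. The matrix that multiplies $\theta^{(j)}$ in \eqref{e:LS} equals $\beta M+\gamma\sigma\Delta$, where
\[
\Delta=H^{-1}\sum_nZ_nW_n^\tp=H^{-1/2}B .
\]
Here $W_n$ is the noise in the $n$th transition, and $B$ is a $d\times d$ standard Gaussian matrix independent of $(H,M)$. By (F2), $d\|H^{-1}\|$ and $\|\Delta\|$ are bounded in probability. The Marchenko--Pastur law gives $\operatorname{trace}(H^{-1})=1/(t-1)+\op$.

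Generate the vectors $\omega e$, for words $\omega$ of bounded length in $M$ and $\Delta$, in order of length. We claim that they are asymptotically orthogonal, and that $\|\omega e\|^2=(t-1)^{-m}+\op$ when $\omega$ contains $\Delta$ exactly $m$ times.

Indeed, by induction, each new input to $M$ or $\Delta$ is within $\op$ of a vector $x$ orthogonal to the earlier inputs to that matrix. Given $H$ and the history, $Mx/\|x\|$ is uniform in a subspace of bounded codimension, and $\Delta x\sim N(0,\|x\|^2H^{-1})$. In either case the output has the claimed norm, and is asymptotically orthogonal to all earlier vectors.

Put $\delta=\gamma^2\sigma^2/(t-1)$. Expanding $\theta^{(J)}$ and $\theta^*$ in words gives $\|\theta^*\|^2=1/(1-\beta^2)+\op$ and
\[
\|\theta^{(J)}-\theta^*\|^2=\sum_{j\le J}\bigl[(\beta^2+\delta)^j-\beta^{2j}\bigr]+\sum_{j>J}\beta^{2j}+\op .
\]
Since $\gamma^2\sigma^2=\gamma^2-\beta^2\le1-\beta^2$, we have $\delta\le(1-\beta^2)/(t-1)$. The first sum, multiplied by $1-\beta^2$, is therefore at most
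\[
\frac{1-\beta^2}{1-\beta^2-\delta}-1\le\frac1{t-2}.
\]
The second sum, multiplied by $1-\beta^2$, equals $\beta^{2J+2}$. \qed

\subsection{Proof of Theorem~\ref{t:TD}}

Fix $M$ in (A0). Then $(Z,\TD^\theta)$ is a centered Gaussian vector, so
\[
\E[\|Z\|^2(\TD^\theta)^2]=d\,\E[(\TD^\theta)^2]+2\|\E[Z\TD^\theta]\|^2 .
\]
This gives \eqref{e:mom}. In general, write $\tilde\theta=\theta_n-\theta^*$, $f=\tilde\theta^\tp\psi(Z_n)$, $f'=\tilde\theta^\tp\psi(Z_n')$ and $u_n^2=\E\|\tilde\theta\|^2$. For $\alpha=\eta/(d+2)$, the bound \eqref{e:mom} gives
\begin{equation}
u_{n+1}^2\le u_n^2+\alpha\,\E[2f\TD_{n+1}+\eta\TD_{n+1}^2].
\label{e:drift}
\end{equation}

(i) Here $\eta=1$. We have $f+\TD_{n+1}=\TD^{\theta^*}+\gamma f'$ and $\E[f^2]=\E[f'^2]=u_n^2$. Put $\delta^2=\E[(\TD^{\theta^*})^2]$. Then \eqref{e:drift} gives $u_{n+1}\le\Phi(u_n)$, where
\[
\Phi(u)^2=(1-\alpha)u^2+\alpha(\delta+\gamma u)^2 .
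\]
The function $\Phi$ is increasing on $[0,\infty)$ and fixes $\delta/(1-\gamma)$. It is the Euclidean norm of an affine map, with Lipschitz constant $(1-\alpha(1-\gamma^2))^{1/2}$. The bound follows by induction.

(ii) Under (A0), $\TD_{n+1}=-Z_n^\tp(I-\beta M)\tilde\theta+\gamma\sigma W_n^\tp\theta_n$. Put $D=\E[\tilde\theta^\tp(I-\beta M)\tilde\theta]$. Then $\E[f\TD_{n+1}]=-D$, and
\[
0\le\E\|(I-\beta M)\tilde\theta\|^2=2D-(1-\beta^2)u_n^2 .
\]
Also, $\gamma^2\sigma^2\E\|\theta_n\|^2\le2(1-\beta^2)(u_n^2+\|\theta^*\|^2)$. Substituting in \eqref{e:drift},
\[
u_{n+1}^2\le u_n^2+\alpha(1-\beta^2)\bigl[-(1-2\eta)u_n^2+2\eta\|\theta^*\|^2\bigr].
\]
The claim follows, since $\eta\le1/4$ and $u_0=\beta\|\theta^*\|$.

(iii) The lower bound is Theorem~\ref{t:lower}, since a supremum over $M$ is at least the Haar average. For the upper bound, apply (i) with $u_0=\beta\|\theta^*\|$ and $\delta=\gamma\sigma\|\theta^*\|$, and let $\rho\uparrow1$. To use $O(d\log d)$ bits, project each iterate onto the ball of radius $1/(1-\gamma)$, and round its coordinates to precision $d^{-3}$. Since $\Phi$ is $1$-Lipschitz, this adds at most $nd^{-5/2}$ to the bound in (i). \qed

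\subsection{Proof of Theorem~\ref{t:cond}}

In both parts, a state of the new chain is a whole transition $(Z,Z')$ of (A0), and successive states are independent. An algorithm for the new problem is therefore an algorithm for (A0).

(i) Let $b=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $b\ge\frac12$ and $1-b^2\le4/\sqrt\kappa$. Take the basis $\psi=Z-bZ'$ and the cost $c=e^\tp Z$. The pair $(\psi,c)$ is a centered Gaussian vector, so the problem is Gaussian i.i.d. Its covariance
\[
\Sigma(0)=(1+b^2)I-b\rho(M+M^\tp)
\]
has spectrum in $[(1-b)^2,(1+b)^2]$. Its condition number is thus at most $\kappa$.

Let $\theta^*=(I-b\rho M)^{-1}e$ be the target of (A0) with discount factor $b$. Then $c-\psi^\tp\theta^*=b\sigma W^\tp\theta^*$. By the Pythagorean theorem,
\[
\operatorname{Var}(\xi)+(\theta^\circ-\theta^*)^\tp\Sigma(0)(\theta^\circ-\theta^*)=b^2\sigma^2\|\theta^*\|^2 .
\]
It follows that $\|\theta^\circ-\theta^*\|/\|\theta^*\|$ and $\operatorname{Var}(\xi)/\|\theta^\circ\|^2$ tend to zero with $\sigma$, uniformly in $d$ and $M$.

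As $\sigma\downarrow0$, the bound in Theorem~\ref{t:lower} tends to $b^2e^{-(1-b^2)t}\ge\frac14e^{-4t/\sqrt\kappa}$. The stated lower bound therefore holds for every small enough fixed $\sigma$. For least squares with $2d$ samples, the mean of the inverse Wishart distribution gives
\[
\E\|\hat\theta-\theta^\circ\|^2=\frac{\operatorname{Var}(\xi)\operatorname{trace}(\Sigma(0)^{-1})}{d-1}\le\frac{2\operatorname{Var}(\xi)}{(1-b)^2}.
\]
This is at most $2\nu\|\theta^\circ\|^2$ when $\sigma$ is small enough.

(ii) Take $\psi=Z$ and $c=e^\tp Z'/\rho=Z^\tp Me+(\sigma/\rho)e^\tp W$. Then $\theta^\circ=Me$ is uniform on the sphere, and $\sigma/\rho$ can take any positive value. Given an estimate $\hat\theta$ of $Me$, apply Theorem~\ref{t:lower} to the estimate $e+\beta\hat\theta$ of $\theta^*$. We have $\|\theta^*-e-\beta Me\|\le\beta^2/(1-\beta)$ and $\|\theta^*\|\ge1/(1+\beta)$. Hence
\[
\|\hat\theta-Me\|\ge\frac{e^{-t/2}}{1+\beta}-\frac\beta{1-\beta}-\op .
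\]
The data do not depend on $\gamma$, so we may let $\beta=\gamma\rho\downarrow0$. \qed

\end{document}
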